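\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Perm}{Perm}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Fock}{\mathcal F}
\newcommand{\Orb}{\mathcal O}
\newcommand{\sB}{\mathsf B}
\newcommand{\sS}{\mathsf S}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\WD}{\mathrm{WD}}
\newcommand{\Usub}[2]{U(#1)^{#2\times #2}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Permanent of truncated random unitary matrices: moment asymptotics, a phase transition, and a sharp inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

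\begin{document}
\maketitle

\begin{abstract}
Let $M$ be a $k\times k$ minor of a Haar random $d\times d$ unitary matrix, so that $|\Perm M|^2$ is an output probability of boson-sampling with $k$ photons in $d$ modes. Nezami proved lower bounds for the moments $\EE|\Perm M|^{2t}$ and gave evidence that they are nearly tight in the Gaussian limit $d\to\infty$ and at $d=k$. We determine the moments over the whole range of $d$. Throughout, $t\ge3$ is an integer.
{\bf(1)} For fixed $t$, $k\to\infty$ and $k/d\to\alpha\in[0,1]$, we compute the $2t$-th moment up to a factor $1+o(1)$.
{\bf(2)} We find a first-order transition at an explicit density $\alpha_t$. The $2t$-th moment divided by the $t$-th power of the second moment grows exponentially for $\alpha<\alpha_t$, and converges to $t!\,((1+\alpha)^2/4\alpha)^{t(t-1)/2}$ for $\alpha>\alpha_t$. The formula also covers the critical window.
{\bf(3)} For all $8t\le k\le d$, we prove upper and lower bounds that differ by the factor $(128k/t)^{t^2}$.
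{\bf(4)} We show that exponentially large values of the normalized permanent are superexponentially rare when $\alpha\ge\alpha_*\approx0.448$, and that this fails when $0<\alpha<\alpha_*$.
{\bf(5)} These results rest on a new sharp inequality. For every $\alpha>0$ we find the maximum, and all maximizers, of $|\Perm X|^{2\alpha}\det(I-X^\dagger X)$ over $t\times t$ contractions. Its proof combines the Howe duality with Ramsey's theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

The amplitudes of a random linear optical network are permanents of minors of a Haar random unitary matrix~\cite{AA}. When there are many more modes than photons, the minor is close to a rescaled Gaussian matrix, and most of what is known about random permanents concerns this case. When the two numbers are comparable, as in experiments and in recent hardness results~\cite{Bouland}, the Gaussian approximation fails. This paper computes the moments of the permanent in both regimes at once.

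Let $\Usub dk$ be the distribution of the leading $k\times k$ minor of a Haar random element of $U(d)$, and put
\[
\mu_t(k,d):=\EE_{M\sim\Usub dk}|\Perm M|^{2t}.
\]
Nezami~\cite{Nezami} expanded $\mu_t(k,d)$ as a sum of nonnegative terms indexed by Young diagrams of $kt$ boxes. The expansion gives $\mu_1(k,d)=\binom{d+k-1}{k}^{-1}$ and the size-moment duality $\mu_t(k,d)=\mu_k(t,d)$ for $k,t\le d$. Keeping only the one-row diagram, or applying Jensen's inequality, gives
\begin{equation}\label{eq:SB}
\mu_t(k,d)\ge\sS:=\frac{k!^{2t}\,t!^{2k}}{(kt)!^2}\binom{d+kt-1}{kt}^{-1},
\qquad
\mu_t(k,d)\ge\sB:=\binom{d+k-1}{k}^{-t}.
\end{equation}
The main lower bound of~\cite{Nezami} states that $\mu_t/\sS\ge13/8$ in the Gaussian limit $d\to\infty$ when $k,t\ge4$. It is conjectured there that the Gaussian ratio is bounded for $k,t\ge3$. A second bound in~\cite{Nezami} gives $\mu_t\ge(1-o(1))\,t!\,\sB$ for fixed $t$ and $k\to\infty$, and the Hunter-Jones conjecture says that this is tight at $d=k$. For intermediate $d$ many diagrams contribute, and no asymptotic formula was proposed.

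There has been much progress since. Koehler and Leung~\cite{KL} proved the permanent anti-concentration conjecture for Gaussian matrices. For independent entries and fixed $t\ge3$, Facchi, Mariano, Parisi, Pascazio and Scardicchio~\cite{FMPPS} obtained the growth rate and the prefactor of the moments from a saddle point of a dual integral. In the complex Gaussian case, the Carlen--Lieb--Loss inequality~\cite{CLL} shows that their saddle is the dominant one. For general $d$, second moments of boson-sampling probabilities, which correspond to $t=2$, were analyzed by Kolarovszki, Kaposi, Zimbor\'as and Oszmaniec~\cite{KKZO} and by Mhiri et al.~\cite{Mhiri}. The first of these papers proves the Hunter-Jones conjecture for $t=2$, and Rivin~\cite{Rivin} gave numerical evidence for a Gaussian limit at $d=k$. We know of no earlier formula for $t\ge3$ that covers the range between the Gaussian and the unitary ensembles.

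Our results fall into three groups, described in the subsections below.
\begin{itemize}
\item {\bf Moments.} We replace the lower bounds by an asymptotic equality for fixed $t\ge3$ and every limiting ratio $k/d$, and we give two-sided bounds in which $t$ may grow.
\item {\bf A permanent inequality.} We solve the variational problem that governs the moments. It has two competing families of maximizers.
\item {\bf Concentration.} We locate the density at which the heavy upper tail of the Gaussian permanent disappears.
\end{itemize}

\subsection{The moments and their phase transition}

Fix an integer $t\ge3$. For $\alpha,x\ge0$ define
\begin{equation}\label{eq:F}
g_\alpha(x):=x\log x-\Big(x+\frac1\alpha\Big)\log(1+\alpha x),\qquad
F_\sB(\alpha):=t\,g_\alpha(1),\qquad
F_\sS(\alpha):=2\log\frac{t!}{t^t}+g_\alpha(t).
\end{equation}
Here and below, expressions at $\alpha=0$ or $x=0$ are defined by continuity. The difference
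\[
\Lambda_t(\alpha):=F_\sS(\alpha)-F_\sB(\alpha)
=\log\frac{t!^2}{t^t}+t\Big(1+\frac1\alpha\Big)\log(1+\alpha)-\Big(t+\frac1\alpha\Big)\log(1+\alpha t)
\]
is strictly decreasing, and it has a zero $\alpha_t\in(0,1-2/t)$ (Lemma~\ref{lem:sym}). We also need the constants
\[
C_t(\alpha):=\bigg(1-\Big(\frac{1+\alpha t}{t-1}\Big)^2\bigg)^{-(t-1)^2/2},
\qquad
K_t(\alpha):=t!\,\bigg(\frac{(1+\alpha)^2}{4\alpha}\bigg)^{t(t-1)/2}.
\]

\begin{thm}[Moments of permanents of unitary minors]\label{thm:main}
Fix an integer $t\ge3$. Let $k\to\infty$ with $d\ge k$ and $k/d\to\alpha\in[0,1]$. Then
\[
\mu_t(k,d)=(1+o(1))\times
\begin{cases}
C_t(\alpha)\,\sS&\text{if }\alpha<\alpha_t,\\
C_t(\alpha)\,\sS+K_t(\alpha)\,\sB&\text{if }\alpha=\alpha_t,\\
K_t(\alpha)\,\sB&\text{if }\alpha>\alpha_t.
\end{cases}
\]
Moreover,
\begin{equation}\label{eq:ratio}
\frac{\sS}{\sB}=(1+o(1))\,(2\pi k)^{(t-1)/2}\sqrt{\frac{1+\alpha t}{t(1+\alpha)^t}}\;e^{k\Lambda_t(k/d)}.
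\end{equation}
\end{thm}

Thus $k^{-1}\log(\mu_t/\mu_1^t)$ tends to $\max\{0,\Lambda_t(\alpha)\}$, which has a corner at $\alpha_t$. By~\eqref{eq:ratio}, the two terms exchange dominance while $d$ changes by a bounded number of modes. Some rounded values of the threshold are:
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|}\hline
$t$&$3$&$4$&$5$&$10$&$\to\infty$\\\hline
$\alpha_t$&$0.110$&$0.172$&$0.212$&$0.305$&$0.448$\\\hline
\end{tabular}
\end{center}

The one-row diagram therefore gives the right order of magnitude well outside the Gaussian regime. Throughout $\alpha<\alpha_t$, the exact constant that takes the place of $13/8$ is $C_t(\alpha)>e^{(1+\alpha t)^2/2}$. Since $d$ may grow arbitrarily fast, the theorem contains the Gaussian asymptotics for fixed $t$, with constant $C_t(0)$; compare~\cite{FMPPS}. At the other end, $K_t(1)=t!$ is the Hunter-Jones value. For $\alpha_t<\alpha<1$ the bound $t!\,\sB$ has the right order but the wrong constant. By the size-moment duality, the theorem also describes high moments of minors of fixed size.

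The next result allows all three parameters to vary.

\begin{thm}[Two-sided bound]\label{thm:two}
For all integers $t\ge3$ and $8t\le k\le d$,
\[
\max\{\sS,\sB\}\le\mu_t(k,d)\le\Big(\frac{128k}{t}\Big)^{t^2}\max\{\sS,\sB\}.
\]
In particular, if $t=o(k)$, then $\log\mu_t(k,d)=\log\max\{\sS,\sB\}+o(kt)$ uniformly in $d\ge k$.
\end{thm}

\subsection{A sharp inequality for the permanent}

The size-moment duality writes $\mu_t(k,d)$ as an integral over $t\times t$ matrices. After rescaling, its exponent is $k$ times
\[
\Phi_\alpha(W):=\log|\Perm W|^2+\frac1\alpha\log\det(I-\alpha W^\dagger W),\qquad \alpha\|W\|^2<1,
\]
where $\|\cdot\|$ is the operator norm. Call a matrix \emph{monomial} if it is a permutation matrix times a diagonal unitary matrix, and set
\[
\Orb_\sB:=\Big\{\frac{V}{\sqrt{1+\alpha}}:\ V\text{ monomial}\Big\},\qquad
\Orb_\sS:=\Big\{\Big(\frac{e^{\mathrm i(\theta_i+\theta'_j)}}{\sqrt{t(1+\alpha t)}}\Big)_{i,j=1}^t:\ \theta,\theta'\in\mathbb R^t\Big\}.
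\]
On these two sets, $\Phi_\alpha$ takes the values $F_\sB(\alpha)$ and $F_\sS(\alpha)$.

\begin{thm}[Permanent inequality]\label{thm:ineq}
Let $t\ge3$ and $\alpha\ge0$. For every complex $t\times t$ matrix $W$ with $\alpha\|W\|^2<1$,
\[
\Phi_\alpha(W)\le\max\{F_\sS(\alpha),F_\sB(\alpha)\}.
\]
The set of maximizers is $\Orb_\sS$ if $\alpha<\alpha_t$, is $\Orb_\sS\cup\Orb_\sB$ if $\alpha=\alpha_t$, and is $\Orb_\sB$ if $\alpha>\alpha_t$.
\end{thm}

At $\alpha=0$ this is equivalent to the inequality of Carlen, Lieb and Loss~\cite{CLL}. As $\alpha\to\infty$ it becomes the bound $|\Perm X|\le\|X\|^t$ of Marcus and Newman~\cite{MN}.

The central step is to show that some maximizer has the \emph{replica symmetric} form $aI+bJ$ with $a,b\ge0$, where $J$ is the all-ones matrix. For integer moments of the Sherrington--Kirkpatrick model, the analogous fact follows from an argument of Lieb~\cite{vHP}, which uses that the penalty is a sum over matrix entries. Our determinant has no such structure. We instead apply the duality in reverse, and encode a maximizer in the Gram matrix of $t$ vectors that are i.i.d.\ given a large unitary matrix. One can sample as many of these vectors as one likes, and Ramsey's theorem finds many with nearly equal inner products. Extracting replicas with equal overlaps is an idea from spin glass theory; compare Subag's multi-samplable overlaps~\cite{Subag}.

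\subsection{Concentration results}

Following the normalization of~\cite{Nezami}, let
\[
Y_k:=\frac1k\log\frac{|\Perm M|}{\sqrt{\mu_1(k,d)}},\qquad M\sim\Usub dk.
\]
The function $\ell(\alpha):=(1+1/\alpha)\log(1+\alpha)-\log\alpha-2$ is strictly decreasing. Its zero is $\alpha_*\approx0.448$, which corresponds to $d\approx2.23\,k$.

\begin{cor}[End of the exponential tail]\label{cor:tail}
The thresholds $\alpha_t$ are nondecreasing and converge to $\alpha_*$. Let $k\to\infty$ with $d\ge k$ and $k/d\to\alpha\in(0,1]$, and put $y_*:=\frac12\max\{0,\ell(\alpha)\}$. Then
\[
\lim_{k\to\infty}\frac1k\log\Pr(Y_k>y)=-\infty\ \text{ for }y>y_*,
\qquad
\liminf_{k\to\infty}\frac1k\log\Pr(Y_k>y)>-\infty\ \text{ for }y<y_*.
\]
\end{cor}

\section{Background on representation theory}

This section fixes notation and states the standard facts that we use. Inner products are linear in the second argument, and $|Y|:=(Y^\dagger Y)^{1/2}$.

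\subsection{Fock space and permanents}

For a finite-dimensional Hilbert space $H$, let $\Fock(H):=\bigoplus_{n\ge0}\Sym_n(H)$. A linear map $Y$ of $H$ acts on each summand, and we write $\Gamma(Y):=\bigoplus_n\Sym_n(Y)$. The map $\Gamma$ respects products and adjoints, and takes contractions to contractions. There is a canonical identification $\Fock(H\oplus H')=\Fock(H)\ot\Fock(H')$, under which $\Gamma(Y\oplus Y')=\Gamma(Y)\ot\Gamma(Y')$.

Let $\omega_p\in\Sym_p(\CC^p)$ be the normalized symmetric product of the standard basis vectors. For $s\in\CC^p$, let $e(s):=\sum_ns^{\ot n}/\sqrt{n!}$ be the coherent vector. Both vectors are tensor products over the $p$ coordinates, and
\begin{equation}\label{eq:elements}
\langle\omega_p,\Gamma(Y)\omega_p\rangle=\Perm Y,\qquad
\langle e(s),\Gamma(Y)e(s)\rangle=e^{s^\dagger Ys}.
\end{equation}
The first identity has the following classical consequences; see~\cite{MN} for the method.
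\begin{itemize}
\item[(P1)] $|\Perm Y|^2\le\Perm|Y|\cdot\Perm|Y^\dagger|$. This follows from the polar decomposition and the Cauchy--Schwarz inequality.
\item[(P2)] If $A\succeq0$, then $\Perm A=\|\Gamma(A^{1/2})\omega_p\|^2$. This is positive exactly when all diagonal entries of $A$ are positive, since a product of nonzero linear forms is nonzero.
\item[(P3)] For an orthonormal basis $(v_j)$, the polynomial $\Perm(\sum_j\tau_jv_jv_j^\dagger)$ in $\tau$ has nonnegative coefficients. To see this, expand $\omega_p$ in symmetric products of the $v_j$.
\item[(P4)] If $V$ is unitary, then $|\Perm V|\le1$, with equality only for monomial $V$. Indeed, equality makes $\Gamma(V)\omega_p$ proportional to $\omega_p$, and polynomials factor uniquely.
\end{itemize}

\subsection{The Howe duality and minors of unitary matrices}

Let $V_\lambda$ be the irreducible representation of $U(d)$ with Young diagram $\lambda$, and let $\WD_\lambda(d)$ be its dimension. The Howe duality~\cite{Howe} is the decomposition
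\begin{equation}\label{eq:howe}
\Fock(\CC^d\ot\CC^d)=\bigoplus_{l(\lambda)\le d}V_\lambda\ot V_\lambda
\end{equation}
under $U(d)\times U(d)$, where $l(\lambda)$ is the number of rows.

For real $u\ge2t$, Hua's integral~\cite{Hua} states that
\begin{equation}\label{eq:density}
c_u\det(I-X^\dagger X)^{u-2t},\qquad c_u:=\pi^{-t^2}\prod_{i,j=1}^t(u+1-i-j),
\end{equation}
is a probability density on the complex $t\times t$ contractions. For an integer $u=d\ge2t$, it is the density of $\Usub dt$; see~\cite{FK}.

\section{From the Howe duality to replica symmetry}

In this section we show that a family of variational problems, including ours, has replica symmetric maximizers. The extra parameters will be needed to rule out other maximizers at $\alpha=\alpha_t$.

\subsection{The duality with coherent vectors}

The next identity is a form of Zirnbauer's bosonic color-flavor transformation~\cite{Zirnbauer,FK}, which Fyodorov related to permanental polynomials~\cite{Fyodorov}. We derive it by the Howe duality argument of~\cite{Nezami}.

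\begin{lem}\label{lem:dual}
Let $T\succeq0$ be a $p\times p$ matrix and let $d\ge\max\{t,p+n\}$. For $s\in\CC^n$, define
\[
\psi_s:=\Gamma(T^{1/2})\omega_p\ot e(s)\ot e(0)\in\Fock(\CC^p\oplus\CC^n\oplus\CC^{d-p-n}).
\]
Given $s_1,\dots,s_t\in\CC^n$, let $r_i\in\CC^t$ be the vector of their $i$-th coordinates. Then
\[
\EE_{U\sim U(d)}\prod_{a=1}^t|\langle\psi_{s_a},\Gamma(U)\psi_{s_a}\rangle|^2
=\EE_{X\sim\Usub dt}\,|\Perm(T\ot X)|^2\prod_{i=1}^ne^{r_i^\dagger(X+X^\dagger)r_i}.
\]
\end{lem}

\begin{proof}
Let $\Psi:=\psi_{s_1}\ot\dots\ot\psi_{s_t}\in\Fock(\CC^d\ot\CC^t)\subset\Fock(\CC^d\ot\CC^d)$. The left-hand side is $\EE_U|\langle\Psi,\Gamma(U\ot I)\Psi\rangle|^2$. Let $\Psi_\lambda$ be the components of $\Psi$ in~\eqref{eq:howe}, and let $\varrho_\lambda$ and $\varrho'_\lambda$ be the two partial traces of $\Psi_\lambda\Psi_\lambda^\dagger$. They have the same eigenvalues. Schur orthogonality therefore gives
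\[
\EE_U|\langle\Psi,\Gamma(U\ot I)\Psi\rangle|^2
=\sum_\lambda\frac{\tr\varrho_\lambda^2}{\WD_\lambda(d)}
=\sum_\lambda\frac{\tr(\varrho'_\lambda)^2}{\WD_\lambda(d)}
=\EE_U|\langle\Psi,\Gamma(I\ot U)\Psi\rangle|^2.
\]
The expansions in $\lambda$ converge uniformly in $U$, because $\sum_\lambda\|\Psi_\lambda\|^2<\infty$.

Since $\Psi\in\Fock(\CC^d\ot\CC^t)$, we may replace $U$ in the last expression by its leading $t\times t$ minor $X$. Regrouping the tensor factors gives
\[
\Psi=\Gamma(T^{1/2}\ot I_t)\omega_{pt}\ot e(r_1)\ot\dots\ot e(r_n)\ot e(0),
\]
and~\eqref{eq:elements} finishes the proof.
\end{proof}

The case $T=I_k$, $n=0$ is the size-moment duality.

\subsection{Replica symmetric maximizers}

\begin{thm}[Replica symmetry]\label{thm:rs}
Let $T$ be a positive definite $m\times m$ matrix. Let $c>2$, $\alpha>0$ and $\eps,\eta\ge0$, with $\alpha+m\eps+\eta<1$. Then the function
\begin{equation}\label{eq:f}
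f(X):=\frac{|\Perm X|^{2\alpha}\,|\Perm(T\ot X)|^{2\eps}\,\det(I-X^\dagger X)}{\det(cI-X-X^\dagger)^{\eta}}
\end{equation}
on $t\times t$ contractions has a maximizer $aI+bJ$ with $a,b\ge0$. A factor with exponent zero is omitted.
\end{thm}

\begin{proof}
We may assume $\eta>0$, since the case $\eta=0$ then follows by uniform convergence and compactness. Let $\mathcal M$ be the compact set of maximizers.

\emph{Step 1: every $X\in\mathcal M$ is positive semidefinite.}
By the Fan--Hoffman inequality~\cite{FH}, the $j$-th largest eigenvalue of $(X+X^\dagger)/2$ is at most the $j$-th largest singular value of $X$. Hence $\det(cI-X-X^\dagger)\ge\det(cI-2|X|)$. Equality requires $\re\tr X=\tr|X|$, which means $X\succeq0$. Now apply (P1) to $X$ and to $T\ot X$, noting that $|T\ot X|=T\ot|X|$. If $f(X)>0$ and $X$ is not positive semidefinite, we get $f(X)^2<f(|X|)f(|X^\dagger|)$, so $X\notin\mathcal M$.

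\emph{Step 2: large Gram matrices.}
Let $\mathcal Q:=\{(cI-2X)^{-1}:X\in\mathcal M\}$, a compact set. We claim that for every $L\ge t$ there is a positive semidefinite $L\times L$ matrix all of whose $t\times t$ principal submatrices lie in $\mathcal Q$.

Let $d$ be large, and put $k=\lfloor\alpha d\rfloor$, $l=\lfloor\eps d\rfloor$ and $n=\lfloor\eta d\rfloor$. Define $\psi_s$ as in Lemma~\ref{lem:dual}, with $I_k\oplus T^{\oplus l}$ in place of $T$, and set
\[
w_U(s):=|\langle\psi_s,\Gamma(U)\psi_s\rangle|^2e^{-c|s|^2}.
\]
This is at most a constant times $e^{-(c-2)|s|^2}$. Consider random vectors $s_1,\dots,s_t\in\CC^n$ with joint density proportional to $\EE_U\prod_aw_U(s_a)$. By Lemma~\ref{lem:dual} and~\eqref{eq:density}, they can be sampled in either of two ways.
\begin{enumerate}
\item Draw $U$ from the Haar measure reweighted by $(\int w_U)^t$. Then draw $s_1,\dots,s_t$ independently with density proportional to $w_U$.
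\item Draw a contraction $X$ with density proportional to
\[
f_d(X)^d:=\frac{|\Perm X|^{2k}\,|\Perm(T\ot X)|^{2l}\,\det(I-X^\dagger X)^{d-2t}}{\det(cI-X-X^\dagger)^{n}}.
\]
Then draw $r_1,\dots,r_n$ as independent centered complex Gaussian vectors with covariance $(cI-X-X^\dagger)^{-1}$.
\end{enumerate}
As $d\to\infty$, $f_d\to f$ uniformly, so the distance from $X$ to $\mathcal M$ tends to zero in probability. The covariances are bounded by $(c-2)^{-1}I$. By Chebyshev's inequality, the distance from the Gram matrix
\[
\big(n^{-1}s_b^\dagger s_a\big)_{a,b=1}^t=n^{-1}\sum_ir_ir_i^\dagger
\]
to $\mathcal Q$ also tends to zero in probability.

In the first procedure, continue sampling independently up to $s_L$. Every $t$ of these $L$ vectors have the joint law just considered. By a union bound, with probability tending to one, all $t\times t$ principal submatrices of their Gram matrix are within $o(1)$ of $\mathcal Q$. A subsequential limit of such Gram matrices proves the claim.

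\emph{Step 3: Ramsey's theorem.}
The entries of the matrices $Q$ from Step 2 are bounded independently of $L$. Fix $p$, and color each pair $a<b$ by the value of $(Q_{aa},Q_{ab})$, rounded to accuracy $1/p$. For large $L$, Ramsey's theorem gives $p+1$ indices all of whose pairs have the same color. Discard the last index and let $p\to\infty$ along a subsequence. We obtain $q_0\in\mathbb R$ and $q\in\CC$ with the following property. The Hermitian matrix with $q_0$ on the diagonal and $q$ everywhere above it is positive semidefinite in every size, and lies in $\mathcal Q$ in size $t$.

In size $2p$, apply the Cauchy--Schwarz inequality for this matrix to the uniform probability vectors on the first $p$ and the last $p$ indices. It gives $|q|\le q_0/p+(1-1/p)\re q$. Letting $p\to\infty$ shows that $q$ is real and nonnegative. Hence some $X\in\mathcal M$ satisfies $(cI-2X)^{-1}=(q_0-q)I+qJ$. This means $X=aI+bJ$ with $b\ge0$, and $a\ge0$ by Step 1.
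\end{proof}

\section{The permanent inequality}

We first maximize $\Phi_\alpha$ over replica symmetric matrices. We then classify all maximizers at $\alpha=\alpha_t$, and deduce the other values of $\alpha$ by convexity. Write
\[
A_\sB:=\frac{I}{\sqrt{1+\alpha}}\in\Orb_\sB,\qquad A_\sS:=\frac{J}{\sqrt{t(1+\alpha t)}}\in\Orb_\sS.
\]

\subsection{Replica symmetric matrices}

For $z\ge0$ define
\begin{equation}\label{eq:beta}
E_n:=\sum_{j=0}^n\frac{z^j}{j!},\qquad
H_n:=\sum_{j=0}^n(n-j)\frac{z^j}{j!},\qquad
m_n:=\frac{H_n}{E_n},\qquad
\beta(z):=\frac{t}{t+2z}\cdot\frac{m_{t-2}}{m_t}.
\end{equation}
The function $\beta$ is positive and $\beta(0)=1-2/t$. In Appendix~\ref{app} we prove that it is strictly decreasing.

\begin{lem}\label{lem:sym}
Let $\alpha\ge0$. Among matrices $aI+bJ$ with $a,b\ge0$, the maximum of $\Phi_\alpha$ is $\max\{F_\sS,F_\sB\}$, and it can be attained only at $A_\sS$ or $A_\sB$. The function $\Lambda_t$ is strictly decreasing and has a zero $\alpha_t\in(0,1-2/t)$.
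\end{lem}

\begin{proof}
Write the matrix as $\sigma(rI+(1-r)J/t)$ with $\sigma>0$ and $r\in[0,1]$. Its eigenvalues are $\sigma$, once, and $r\sigma$, with multiplicity $t-1$. Let $P(r):=\Perm(rI+(1-r)J/t)$.

For fixed $r$, the function $\Phi_\alpha$ is strictly concave in $\log\sigma$. Its maximum $R(r)$ is attained where
\[
x_1+(t-1)x_2=t,\qquad x_1:=\frac{\sigma^2}{1-\alpha\sigma^2},\quad x_2:=\frac{r^2\sigma^2}{1-\alpha r^2\sigma^2}.
\]
The optimal $\sigma$ depends smoothly on $r$. At $r=0$ and $r=1$ the optimal matrices are $A_\sS$ and $A_\sB$. For $0<r<1$,
\[
\tfrac12\,rR'(r)=y-(t-1)x_2,\qquad y:=rP'(r)/P(r).
\]
The function
\[
\Theta(v):=\frac1{1-r^2}\Big(\frac{(t-1)r^2}{v}-\frac1{t-v}\Big)
\]
is strictly decreasing on $(0,t)$. Since $r^2/x_2-1/x_1=\alpha(1-r^2)$, we have $\Theta((t-1)x_2)=\alpha$.

To compute $\Theta(y)$, substitute $r=z/(z+t)$. Then $P(r)=\Perm(zI+J)/(z+t)^t=t!\,E_t/(z+t)^t$. Comparing coefficients of $z^j/j!$ gives
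\[
zE_t'=tE_t-H_t,\qquad
t^2E_t-(z+t)H_t=z^2E_{t-2},\qquad
(t-1)H_t-(z+t)E_{t-2}=tH_{t-2}.
\]
As $r\,\partial_r=t^{-1}z(z+t)\,\partial_z$, the first two identities yield
\[
t-y=\frac{(z+t)H_t}{tE_t},\qquad y=\frac{z^2E_{t-2}}{tE_t}.
\]
In particular $0<y<t$. The third identity now gives
\[
\Theta(y)=\frac{E_t\,[(t-1)H_t-(z+t)E_{t-2}]}{(t+2z)\,E_{t-2}H_t}=\beta(z).
\]
Thus $R'(r)$ has the sign of $\alpha-\beta(z)$, which is strictly increasing in $r$. It follows that $R(r)<\max\{R(0),R(1)\}$ for $0<r<1$.

For $\alpha=0$ the function $R$ is strictly decreasing, so $\Lambda_t(0)>0$. For $\alpha=1-2/t$ it is strictly increasing, so $\Lambda_t(1-2/t)<0$. Finally, $\Lambda_t'(\alpha)=\alpha^{-2}[\log(1+\alpha t)-t\log(1+\alpha)]<0$.
\end{proof}

\subsection{Properties of a general maximizer}

The function $e^{\Phi_\alpha}$ tends to zero at the boundary of its domain, or at infinity if $\alpha=0$. So $\Phi_\alpha$ has a maximizer $W$. By (P1), $A:=|W|$ is a maximizer too. Define the matrix $D$ by
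\[
\Perm(A+Y)=\Perm A\cdot\big(1+\tr(DY)+O(\|Y\|^2)\big).
\]
Stationarity at $A$ gives $D=A(I-\alpha A^2)^{-1}$, and homogeneity of the permanent gives $\tr(AD)=t$. Hence, if $\sigma_j$ are the singular values of $W$, the eigenvalues of $AD$ are
\begin{equation}\label{eq:x}
x_j:=\frac{\sigma_j^2}{1-\alpha\sigma_j^2}\ge0,\qquad\text{and}\qquad\sum_{j=1}^tx_j=t.
\end{equation}
We order them decreasingly and call $x=(x_1,\dots,x_t)$ the \emph{profile} of $W$.

The following limit is an instance of the quantum central limit theorem of Cushen and Hudson~\cite{CH}. We include a direct proof.

\begin{lem}\label{lem:clt}
Let $A\succeq0$ be a maximizer with profile $x$, and let $T_\gamma:=I_m-\gamma J_m/m$. For $0<\gamma<1$,
\[
\lim_{m\to\infty}\frac{\Perm(T_\gamma\ot A)}{(\Perm A)^m}=\prod_{j=1}^t\frac1{1+\gamma x_j}.
\]
\end{lem}

\begin{proof}
Write $T_\gamma\ot A=I_m\ot A-(\gamma/m)J_m\ot A$ and expand the permanent of this sum in complementary minors. By Wick's formula, the permanental minors of $J_m\ot A$ are moments of one centered complex Gaussian vector $w\in\CC^t$ with covariance $A$. The complementary minors of $I_m\ot A$ vanish unless they are square in each of the $m$ blocks, and in that case they factor over the blocks. Therefore $\Perm(T_\gamma\ot A)=\EE\,\mathcal L(w)^m$, where
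\[
\mathcal L(w):=\sum_{\substack{\mathcal I,\mathcal J\subset\{1,\dots,t\}\\|\mathcal I|=|\mathcal J|}}
\Big(-\frac\gamma m\Big)^{|\mathcal I|}\Perm A[\mathcal I^c,\mathcal J^c]\prod_{a\in\mathcal I}w_a\prod_{b\in\mathcal J}\overline{w_b}.
\]
For fixed $w$ we have $\mathcal L(w)/\Perm A=1-(\gamma/m)\,w^\dagger Dw+O(m^{-2})$. Also $|\mathcal L(w)/\Perm A|\le\exp(C|\gamma||w|^2/m)$, with $C$ depending only on $A$. For small $\gamma$, dominated convergence gives the limit $\EE\,e^{-\gamma w^\dagger Dw}=\det(I+\gamma AD)^{-1}$.

To extend this, write $\Perm(T_\gamma\ot A)=\langle\varphi,\Gamma(T_\gamma\ot I)\varphi\rangle$ with $\varphi:=\Gamma(I\ot A^{1/2})\omega_{mt}$. Here $\|\varphi\|^2=(\Perm A)^m$. For complex $\gamma$ with $|1-\gamma|<1$, the matrix $T_\gamma$ is a contraction. So the ratios in the lemma are polynomials in $\gamma$ bounded by one on this disc. The claimed limit is analytic there, and Vitali's theorem completes the proof.
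\end{proof}

\subsection{The maximizers at the threshold}

Theorem~\ref{thm:rs} produces only one maximizer. We now show that, if there were a maximizer with another profile, a suitable perturbation would have no replica symmetric maximizer.

\begin{lem}\label{lem:crit}
Let $\alpha=\alpha_t$. Then $\max\Phi_\alpha=F_\sS(\alpha)=F_\sB(\alpha)$, and every maximizer has profile $(1,\dots,1)$ or $(t,0,\dots,0)$.
\end{lem}

\begin{proof}
Recall that $0<\alpha<1$. When $\eps=\eta=0$, the function $f(\sqrt\alpha\,W)$ in~\eqref{eq:f} is a constant multiple of $e^{\alpha\Phi_\alpha(W)}$. Theorem~\ref{thm:rs} and Lemma~\ref{lem:sym} therefore give the value of the maximum. They also show that $A_\sS$ and $A_\sB$ are the only replica symmetric maximizers. Let $A\succeq0$ be any maximizer.

\emph{Step 1: perturbation.}
Fix $\theta\in\mathbb R$, $\eps,\eta\ge0$, $c>2$ and a positive definite $T$. For small $\delta>0$, Theorem~\ref{thm:rs} applies with the exponents $(\alpha+\delta\theta,\delta\eps,\delta\eta)$. Call the resulting function $f_\delta$. Up to a constant factor, $f_\delta(\sqrt\alpha\,W)$ equals $\exp(\alpha\Phi_\alpha(W)+\delta\,\Xi(W))$, where
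\[
\Xi(W):=\theta\log|\Perm W|^2+\eps\log|\Perm(T\ot W)|^2-\eta\log\det\big(cI-\sqrt\alpha\,(W+W^\dagger)\big).
\]
By (P2), $\Xi$ is finite and continuous at $A$, $A_\sS$ and $A_\sB$.

Let $\sqrt\alpha\,A_\delta$ be a replica symmetric maximizer of $f_\delta$. Since $\Phi_\alpha(A_\delta)\le\Phi_\alpha(A)$, we must have $\Xi(A_\delta)\ge\Xi(A)$. As $\delta\to0$, we have $f_\delta\le f_0+o(1)$ uniformly and $f_\delta(\sqrt\alpha\,A)\to\max f_0$. So every limit point of $A_\delta$ is $A_\sS$ or $A_\sB$, and
\begin{equation}\label{eq:xi}
\Xi(A)\le\max\{\Xi(A_\sS),\Xi(A_\sB)\}.
\end{equation}

\emph{Step 2: test functions.}
Let $u_j:=\alpha x_j/(1+\alpha x_j)$ be the eigenvalues of $\alpha A^2$. Put $u_\sB:=\alpha/(1+\alpha)$ and $u_\sS:=\alpha t/(1+\alpha t)$. By~\eqref{eq:x}, all $u_j$ lie in $[0,u_\sS]$. Call a real function $h$ on this interval \emph{admissible} if
\[
\sum_jh(u_j)\le\max\big\{h(u_\sS)+(t-1)h(0),\ t\,h(u_\sB)\big\}.
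\]
Pointwise limits of admissible functions are admissible. We may also add any multiples of $1$ and of $1/(1-u)=1+\alpha x$, since by~\eqref{eq:x} their sums are the same for all maximizers.

In~\eqref{eq:xi}, take $T=T_\gamma$, replace $\theta$ by $\theta-m\eps$, and let $m\to\infty$ using Lemma~\ref{lem:clt}. On maximizers, $\log|\Perm A|^2$ equals a constant minus $\alpha^{-1}\sum_j\log(1-u_j)$. Also $1+\gamma x_j=(1-\kappa u_j)/(1-u_j)$ with $\kappa:=1-\gamma/\alpha$. After renaming the coefficients, we find that
\[
\theta\log(1-u)-\eps\log(1-\kappa u)-\eta\log(1-2\sqrt u/c)
\]
is admissible for all $\theta\in\mathbb R$, $\eps,\eta\ge0$ and $c>2$. Because $0<\alpha<1$, the parameter $\kappa$ may be any small number of either sign.

Given $c_1\in\mathbb R$, let $\kappa\to0$ with $\eps=c_1/\kappa\ge0$, and let $\eta=c/2\to\infty$. We conclude that
\begin{equation}\label{eq:h}
h(u)=\sqrt u+c_0+c_1u+c_2\log(1-u)+\frac{c_3}{1-u}
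\end{equation}
is admissible for all real $c_0,c_1,c_2,c_3$.

\emph{Step 3: interpolation.}
Choose the four coefficients so that
\[
h(0)=h(u_\sB)=h'(u_\sB)=h(u_\sS)=0.
\]
By Rolle's theorem, these conditions force a zero of $h''$ in each of $(0,u_\sB)$ and $(u_\sB,u_\sS)$. If the term $\sqrt u$ were absent, then $(1-u)^3h''$ would be affine with two zeros, and so $h$ would vanish identically. Hence the linear system for the coefficients is nonsingular, and the choice is possible.

For the function~\eqref{eq:h}, $(1-u)^3h''$ is an affine function minus $\frac14(1-u)^3u^{-3/2}$. The latter is a product of positive, decreasing, strictly convex functions. So $(1-u)^3h''$ is strictly concave on $(0,1)$. It therefore has exactly two zeros and is positive between them, which gives $h''(u_\sB)>0$. A zero of $h$ in $[0,u_\sS]$ other than $0,u_\sB,u_\sS$ would produce a third zero of $h''$. Thus $h>0$ on $[0,u_\sS]$ away from these three points.

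Admissibility says that $\sum_jh(u_j)\le0$. Hence every $x_j$ belongs to $\{0,1,t\}$. The $t$ numbers $x_j$ sum to $t$, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

Let $\alpha\ne\alpha_t$. Let $W$ be a maximizer of $\Phi_\alpha$ with profile $x$, and diagonalize $A=|W|=\sum_j\sigma_jv_jv_j^\dagger$. By (P3), the polynomial $p(\tau):=\Perm(\sum_j\tau_jv_jv_j^\dagger)$ has nonnegative coefficients. At $\tau=\sigma$ we have $\tau_j\partial_j\log p=\sigma_jv_j^\dagger Dv_j=x_j$.

Choose $\tau_j\ge0$ with $\tau_j^2=x_j/(1+\alpha_tx_j)$, and put $A':=\sum_j\tau_jv_jv_j^\dagger$. Jensen's inequality, applied to the monomials of $p$, gives
\[
\log p(\tau)\ge\log p(\sigma)+\sum_{j:\,x_j>0}x_j\log(\tau_j/\sigma_j).
\]
We have $g_\alpha(x_j)=x_j\log\sigma_j^2+\alpha^{-1}\log(1-\alpha\sigma_j^2)$, and the same holds with $\alpha_t,\tau_j$ in place of $\alpha,\sigma_j$. Consequently
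\[
\Phi_\alpha(A)\le\Phi_{\alpha_t}(A')+\sum_j(g_\alpha-g_{\alpha_t})(x_j).
\]
By Lemma~\ref{lem:crit}, the first term on the right is at most $F_\sS(\alpha_t)=F_\sB(\alpha_t)$. For the sum we use $g_\alpha(0)=0$ and $g_\alpha''(x)=1/(x(1+\alpha x))$.
\begin{itemize}
\item If $\alpha>\alpha_t$, then $g_\alpha-g_{\alpha_t}$ is strictly concave. The sum is at most $F_\sB(\alpha)-F_\sB(\alpha_t)$, with equality only for $x=(1,\dots,1)$.
\item If $\alpha<\alpha_t$, then $g_\alpha-g_{\alpha_t}$ is strictly convex. The sum is at most $F_\sS(\alpha)-F_\sS(\alpha_t)$, with equality only for $x=(t,0,\dots,0)$.
\end{itemize}
Both $F_\sB(\alpha)$ and $F_\sS(\alpha)$ are values of $\Phi_\alpha$, so equality must hold in each case. Together with Lemma~\ref{lem:crit}, this determines the maximum and the possible profiles for every $\alpha\ge0$.

If the profile is $(1,\dots,1)$, then $V=\sqrt{1+\alpha}\,W$ is unitary and $\Phi_\alpha(W)=F_\sB+\log|\Perm V|^2$. By (P4), $W\in\Orb_\sB$. If the profile is $(t,0,\dots,0)$, then $W=\sigma vw^\dagger$ for unit vectors $v,w$, with $\sigma^2=t/(1+\alpha t)$. In this case $|\Perm W|=t!\,\sigma^t\prod_i|v_iw_i|$, and the AM--GM inequality forces $W\in\Orb_\sS$.\qed

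\section{Permanents of minors of random unitary matrices}

We now return to the moments. For $d\ge\max\{k,2t\}$, the size-moment duality and~\eqref{eq:density} give
\begin{equation}\label{eq:int}
\mu_t(k,d)=c_d\int_{\|X\|<1}|\Perm X|^{2k}\det(I-X^\dagger X)^{d-2t}\,dX.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:E}
\mathcal E(n,d):=\frac{n^nd^d}{(n+d)^{n+d}}=\Big(\frac kd\Big)^n\exp\big(k\,g_{k/d}(n/k)\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

In this proof, $\alpha$ denotes the ratio $k/d$ and $\bar\alpha$ its limit. Put $\rho:=1+\alpha$ and $\tau:=1+\alpha t$. Stirling's formula gives $\binom{d+n-1}{n}^{-1}\sim\sqrt{2\pi n(1+n/d)}\,\mathcal E(n,d)$ as $n,d\to\infty$. Hence
\begin{equation}\label{eq:stirling}
\sB\sim(2\pi k\rho)^{t/2}\,\alpha^{kt}e^{kF_\sB(\alpha)},\qquad
\sS\sim(2\pi k)^{t-1/2}(\tau/t)^{1/2}\,\alpha^{kt}e^{kF_\sS(\alpha)}.
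\end{equation}
This proves~\eqref{eq:ratio}.

\paragraph{Localization.}
Substituting $X=\sqrt\alpha\,W$ in~\eqref{eq:int} gives
\[
\mu_t(k,d)\sim\alpha^{kt}\Big(\frac k\pi\Big)^{t^2}\int e^{k\Phi_\alpha(W)}\det(I-\alpha W^\dagger W)^{-2t}\,dW.
\]
Extend the integrand by zero outside its domain. Its $k$-th root converges uniformly to $e^{\Phi_{\bar\alpha}}$. For $d\ge4t$, this root is bounded by the integrable function $|\Perm W|^2e^{-\tr(W^\dagger W)/2}$. So the complement of any fixed neighborhood of the maximizers of $\Phi_{\bar\alpha}$ carries an exponentially small fraction of the integral. By Theorem~\ref{thm:ineq}, we need only integrate near $\Orb_\sS$ if $\bar\alpha\le\alpha_t$, and near $\Orb_\sB$ if $\bar\alpha\ge\alpha_t$.

Each of these sets $\Orb$ is a compact manifold that depends on $\alpha$ only through a dilation. Near it, $\Phi_\alpha(W)$ is smooth in $(\alpha,W)$, also at $\alpha=0$. Left and right multiplication by monomial matrices preserves the integrand and acts transitively and isometrically on $\Orb$. It thus suffices to expand at $A=A_\sB$ or $A=A_\sS$.

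We will find that $\Phi_\alpha(A+Y)=\Phi_\alpha(A)-\mathcal H(Y)+O(\|Y\|^3)$, where the quadratic form $\mathcal H$ is positive definite on the normal space of $\Orb$, uniformly for $\alpha$ near $\bar\alpha$. Let $\nu_j$ be its nonzero eigenvalues in real orthonormal coordinates, and let $G:=(I-\alpha A^2)^{-1}$. Laplace's method in a tubular neighborhood then shows that $\Orb$ contributes
\begin{equation}\label{eq:laplace}
(1+o(1))\,\alpha^{kt}e^{k\Phi_\alpha(A)}\Big(\frac k\pi\Big)^{\frac12\dim\Orb}\vol(\Orb)\,(\det G)^{2t}\prod_j\nu_j^{-1/2}.
\end{equation}
In both cases, passing from $A$ to $A+Y$ changes the determinant term of $\Phi_\alpha$ by
\begin{equation}\label{eq:pen}
-2\re\tr(GAY)-\tr(GY^\dagger GY)-\alpha\re\tr\big((GAY)^2\big)+O(\|Y\|^3).
\end{equation}

\paragraph{The monomial matrices.}
Here $A=\rho^{-1/2}I$ and $G=\rho I$. To second order, $\log|\Perm|^2$ changes by
\[
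2\sqrt\rho\,\re\tr Y-\rho\re\sum_iY_{ii}^2+2\rho\re\sum_{i<j}Y_{ij}Y_{ji}.
\]
When we add~\eqref{eq:pen}, the linear terms cancel and
\[
\mathcal H(Y)=2\rho^2\sum_i(\re Y_{ii})^2+\sum_{i<j}\Big[\rho^2\big(|Y_{ij}|^2+|Y_{ji}|^2\big)-2\rho(1-\alpha)\re(Y_{ij}Y_{ji})\Big].
\]
Each $i$ gives the eigenvalue $2\rho^2$. Each pair $i<j$ gives $2\rho$ and $2\alpha\rho$, both twice. These stay away from zero because $\bar\alpha\ge\alpha_t>0$. The kernel has dimension $t=\dim\Orb_\sB$, and $\vol(\Orb_\sB)=t!\,(2\pi)^t\rho^{-t/2}$. By~\eqref{eq:stirling}, the contribution~\eqref{eq:laplace} is asymptotic to
\[
\alpha^{kt}e^{kF_\sB}\Big(\frac k\pi\Big)^{t/2}t!\,(2\pi)^t\rho^{-t/2}\,\rho^{2t^2}\,(2\rho^2)^{-t/2}(4\alpha\rho^2)^{-t(t-1)/2}
\sim K_t(\bar\alpha)\,\sB.
\]

\paragraph{The rank-one matrices.}
Here $A=\sigma J/t$ with $\sigma^2=t/\tau$. In the standard basis,
\[
\frac{\Perm(A+Y)}{\Perm A}=1+\frac1\sigma\sum_{i,j}Y_{ij}+\frac{\tau}{2(t-1)}\sum_{i\ne i',\,j\ne j'}Y_{ij}Y_{i'j'}+O(\|Y\|^3).
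\]
Pass to a real orthonormal basis whose first vector is $(1,\dots,1)/\sqrt t$. In this basis, $G=\mathrm{diag}(\tau,1,\dots,1)$, and we write $Y=\left(\begin{smallmatrix}y&p^T\\q&Z\end{smallmatrix}\right)$ with $Z$ of size $t-1$. The first sum above is $ty$. By inclusion--exclusion, the second is
\[
(t-1)^2y^2-(t-1)(p^Tp+q^Tq)+\tr(Z^TZ).
\]
To second order, $\log|\Perm|^2$ therefore changes by
\[
\frac{2t}\sigma\re y+\tau\re\Big[-y^2-p^Tp-q^Tq+\frac{\tr(Z^TZ)}{t-1}\Big].
\]
When we add~\eqref{eq:pen}, the linear terms again cancel and
\[
\mathcal H(Y)=2\tau^2(\re y)^2+2\tau\big(|\re p|^2+|\re q|^2\big)+\tr(Z^\dagger Z)-\frac\tau{t-1}\re\tr(Z^TZ).
\]
Each entry of $Z$ gives the two eigenvalues $1\pm\tau/(t-1)$. They stay away from zero because $\bar\alpha\le\alpha_t<1-2/t$, and together they produce the factor $C_t(\alpha)$. The kernel has dimension $2t-1=\dim\Orb_\sS$.

Parametrize $\Orb_\sS$ bijectively by the phases $\theta_i,\theta'_j$ with $\theta'_t=0$. The metric is $(t\tau)^{-1}$ times the Gram matrix of the indicators of the $t$ rows and of $t-1$ columns. That Gram matrix has determinant $t^t\det(tI_{t-1}-J_{t-1})=t^{2t-2}$. Hence $\vol(\Orb_\sS)=(2\pi)^{2t-1}\tau^{1/2-t}t^{-1/2}$, and the contribution~\eqref{eq:laplace} is asymptotic to
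\[
\alpha^{kt}e^{kF_\sS}\Big(\frac k\pi\Big)^{t-1/2}(2\pi)^{2t-1}\tau^{1/2-t}t^{-1/2}\,\tau^{2t}\,(2\tau^2)^{-1/2}(2\tau)^{1-t}\,C_t(\alpha)
\sim C_t(\bar\alpha)\,\sS.
\]
Adding the relevant contributions proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

The lower bound is~\eqref{eq:SB}. For the upper bound, put $u:=4td/k$ and $d_1:=d-u$, so that $u\ge4t$ and $d_1\ge d/2$. Split the determinant in~\eqref{eq:int} into the powers $d_1$ and $u-2t$. By~\eqref{eq:density},
\[
\mu_t(k,d)\le\frac{c_d}{c_u}\,\max_{\|X\|\le1}|\Perm X|^{2k}\det(I-X^\dagger X)^{d_1}.
\]
Each factor $u+1-i-j$ in $c_u$ is at least $u/2$, so $c_d/c_u\le(k/2t)^{t^2}$. By Theorem~\ref{thm:ineq} with $\alpha=k/d_1$, and by~\eqref{eq:E}, the maximum equals
\[
\max\big\{\mathcal E(k,d_1)^t,\ (t!/t^t)^{2k}\,\mathcal E(kt,d_1)\big\}.
\]
We have $\partial_d\log\mathcal E(n,d)=-\log(1+n/d)\ge-n/d$. Replacing $d_1$ by $d$ in this maximum therefore costs at most the factor
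\[
(d/d_1)^{kt}=(1-4t/k)^{-kt}\le256^{t^2},
\]
where we used $(1-v)^{-1}\le4^v$ on $[0,1/2]$. Finally, $\mathcal E(n,d)\le\binom{d+n}{n}^{-1}\le\binom{d+n-1}{n}^{-1}$ and $t^{-kt}\le k!^t/(kt)!$. So $\mathcal E(k,d)^t\le\sB$ and $(t!/t^t)^{2k}\mathcal E(kt,d)\le\sS$.\qed

\subsection{Proof of Corollary~\ref{cor:tail}}

Let $k/d\to\alpha\in(0,1]$. By Theorem~\ref{thm:main}, for each integer $t\ge3$,
\[
\frac1k\log\EE\,e^{2tkY_k}\to\lambda(t):=\max\{0,\Lambda_t(\alpha)\}.
\]
By H\"older's inequality, $\lambda(t)/t$ is nondecreasing. So $\alpha<\alpha_t$ implies $\alpha<\alpha_{t+1}$, which shows $\alpha_t\le\alpha_{t+1}$. Stirling's formula gives $\Lambda_t(\alpha)/t\to\ell(\alpha)$. Hence $\alpha_t\to\alpha_*$, and $\lambda(t)/2t$ converges to $y_*$ from below.

If $y>y_*$, Markov's inequality gives $\limsup k^{-1}\log\Pr(Y_k>y)\le-2t(y-y_*)$ for every $t\ge3$. If $y<y_*$, choose $t\ge3$ with $\lambda(t)>2ty$. For large $k$, the Paley--Zygmund inequality gives
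\[
\Pr(Y_k>y)\ge\Pr\Big(e^{2tkY_k}\ge\tfrac12\EE\,e^{2tkY_k}\Big)\ge e^{k(2\lambda(t)-\lambda(2t))+o(k)}.
\]
This proves both tail statements.\qed

\section{Summary and open questions}

For each fixed integer $t\ge3$, the $2t$-th moment of the permanent of a large unitary minor comes from two families of $t\times t$ matrices. Flat rank-one matrices dominate below the density $\alpha_t$, and reproduce the one-row term of Nezami's expansion up to the constant $C_t(\alpha)$. Monomial matrices dominate above it, and no other family contributes at any density. We close with some questions that these results do not answer.
\begin{itemize}
\item For $0<\alpha<\alpha_*$, is $\max\{0,\Lambda_t(\alpha)\}$ the growth rate for non-integer $t>2$ as well? Our argument needs an integer number of replicas.
\item What happens when $t$, $k$ and $d$ are all of the same order? The gap in Theorem~\ref{thm:two} is then exponential in $kt$.
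\item Theorem~\ref{thm:ineq} concerns matrices of a fixed size, but its proof passes through unitary groups of unbounded dimension. Is there a direct proof, perhaps with a stability estimate that is uniform in $t$?
\end{itemize}

\appendix
\section{A monotonicity property of truncated exponentials}\label{app}

Here we prove the fact used in Lemma~\ref{lem:sym}, with the notation of~\eqref{eq:beta}.

\begin{lem}
For every integer $t\ge3$, the function $\beta$ is strictly decreasing on $[0,\infty)$.
\end{lem}

\begin{proof}
Fix $n\ge1$ and $z>0$. Let $\xi$ take the value $i\in\{0,\dots,n\}$ with probability $\pi_i$ proportional to $z^{n-i}/(n-i)!$. Its mean is $m_n$ and its variance is $-zm_n'>0$. From $(n-i)\pi_i=z\pi_{i+1}$ we get $\EE[(n-\xi)(\xi+1)]=z\,\EE\xi$. With $y:=1/m_n$, this yields
\begin{equation}\label{eq:riccati}
\frac{\EE\xi^2}{\EE\xi}=ny+n-1-z,\qquad zy'=(y+1)(ny-1)-zy.
\end{equation}
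Differentiating the second equation twice gives
\begin{equation}\label{eq:second}
zy''=(2ny+n-2-z)y'-y,\qquad zy'''=(2ny+n-3-z)y''-2y'(1-ny').
\end{equation}

\emph{Step 1: $y$ is convex.}
For $n=1$ we have $y=1+z$. Let $n\ge2$. The ratio $\EE\xi^2/\EE\xi$ is the mean of the size-biased law of $\xi$. It is bounded, and its derivative is $-1/z$ times the variance of that law, which is positive. By~\eqref{eq:riccati}, we get $0<y'<1/n$, and $y/z\to1/n$ as $z\to\infty$.

By~\eqref{eq:second}, $y'''<0$ at every zero of $y''$. So if $y''(z_0)<0$, then $y''<0$ on all of $[z_0,\infty)$. This would give $y'\le y'(z_0)<1/n$ there, which contradicts $y/z\to1/n$.

\emph{Step 2: comparing $n$ and $n+1$.}
Put $\phi_n:=-zm_n'/m_n$. Abbreviate $\phi:=\phi_n=zy'/y$, $s:=1+m_n$ and $\Delta:=\phi_{n+1}-\phi_n$. The identities $H_{n+1}=H_n+E_n$ and $(n+1)E_{n+1}=H_{n+1}+zE_n$ give $m_{n+1}=(n+1)s/(s+z)$. Taking the logarithmic derivative, and using $-zs'=(s-1)\phi$, we obtain
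\begin{equation}\label{eq:delta}
(s+z)\Delta=z-\phi\,(s+z/s).
\end{equation}
The second equation in~\eqref{eq:riccati} says that $ny=1+(\phi+z)/s$. Together with $n=(s-1)\,ny$, this gives
\[
2ny+n-2-z=s+\frac zs+\phi+\frac\phi s-1.
\]
By Step 1 and~\eqref{eq:second}, $z\le\phi\,(2ny+n-2-z)$. Hence
\[
(s+z)\Delta\le\phi^2+\phi\,(\phi/s-1).
\]
If $\Delta>0$, then~\eqref{eq:delta} gives $\phi<zs/(s^2+z)\le\min\{s,\sqrt z/2\}$, and so $(s+z)\Delta<z/4$. This inequality is trivial if $\Delta\le0$. Also $s+z>n+1$, because $m_n=n-zE_{n-1}/E_n>n-z$. We conclude that
\[
\phi_{n+1}-\phi_n<\frac{z}{4(s+z)}<\frac{z}{2(n+1)+2z}.
\]

\emph{Step 3: conclusion.}
For $n=t-2$ and $n=t-1$ we have $2(n+1)\ge t$. Adding the two resulting inequalities gives
\[
\frac{z\beta'(z)}{\beta(z)}=\phi_t-\phi_{t-2}-\frac{2z}{t+2z}<0.\qedhere
\]
\end{proof}

\end{document}
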